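\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\id}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title{Robust distortion riskmetrics without regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
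\maketitle

\begin{abstract}
The largest risk over a Wasserstein ball is a standard way to quantify model uncertainty. For nonconvex distortion riskmetrics, Liu, Wang and Wang (2026) obtained this value as a limit of regularized problems, assuming bounded variation and an integrability condition at the endpoints. We remove both assumptions and the limit. First, for every bounded Borel distortion function and every order $1\le p<\infty$, we give a necessary and sufficient condition for finiteness, two exact formulas for the value, and a pointwise description of all worst-case distributions. Second, we determine how far the distortion function can be enlarged without changing the value when $p>1$, and the exact radii at which convexification is lossless when $p=1$. Third, we extend the formulas to intersections of transport balls whose costs are convex and submodular, with no growth conditions. Both properties of the cost are necessary for our dual formula.
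\end{abstract}

\section{Introduction}\label{sec:intro}

A risk measure summarizes a loss distribution in one number, and that number is only as reliable as the distribution behind it. Distributionally robust optimization therefore reports the largest value over a set of plausible models. Distortion riskmetrics \citep{WWW20} are a convenient class of criteria for this purpose. They contain Value-at-Risk (VaR), Expected Shortfall (ES), Range Value-at-Risk (RVaR), the Gini deviation, and the inter-quantile range. The class is closed under a change of sign, so a theory of worst cases also covers best cases.

Over Wasserstein balls, worst cases are well understood for expectations \citep{BM19,GK23} and for concave distortion functions \citep{EP20,LMWW22}. A nonconcave distortion function may be replaced by its concave envelope if the ambiguity set is closed under concentration \citep{PWW25}, but Wasserstein balls seldom have this property. \citet{BPV24} and \citet{LVX25} treat quadratic balls with prescribed mean and variance. \citet{TP25} use isotonic projections for absolutely continuous distortions, and \citet{GLWZ26} study convex formulations of worst-case risk in quantile space.

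We consider the problem
\begin{equation}\label{eq:main}
S_h(\epsilon)=\sup\{\rho_h(F):W_p(F,G_0)\le\epsilon\},
\end{equation}
where $\rho_h$ is the riskmetric with distortion function $h$, $W_p$ is the Wasserstein distance of order $1\le p<\infty$, and $G_0$ is a benchmark. Two recent papers come closest to a general solution.

\citet[Theorem~2]{LWW26} assume that $h$ has bounded variation and that its variation measure satisfies
\begin{equation}\label{eq:old}
\int_{(0,1)}(t\wedge(1-t))^{-1/p}\,|\mathrm dh|(t)<\infty.
\end{equation}
They construct absolutely continuous distortions $h_\eta$, prove that $S_{h_\eta}(\epsilon)\to S_h(\epsilon)$ as $\eta\downarrow0$, and obtain worst-case distributions as weak limits. For $p=1$, condition \eqref{eq:old} fails whenever $h$ has a nonzero slope at an endpoint, so even a mixture of VaR and ES is excluded. Their Theorem~1 characterizes when $h$ may be replaced by its concave envelope for $p>1$, and gives a partial answer for $p=1$.

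\citet[Theorems~3.1 and~4.1]{LVB26} avoid a limit for Bregman--Wasserstein balls and their intersections. They assume bounded variation, two-sided power growth of the generator, and a H\"older condition on $h$ at the endpoints, which they note is not necessary. Their method uses the Bregman form of the cost and applies to \eqref{eq:main} only for $p=2$. Table~\ref{tab:lit} summarizes the comparison.

\begin{table}[t]
\centering\small
\caption{Results for distortion functions that may be nonconcave, nonmonotone, and discontinuous.}\label{tab:lit}
\smallskip
\begin{tabular}{@{}P{2.7cm}P{4.1cm}P{2cm}P{2.7cm}P{3cm}@{}}
\toprule
Literature & Ambiguity set & Distortion & Endpoint condition & Solution\\
\midrule
\citet{LWW26} & $W_p$ balls & Bounded variation & \eqref{eq:old}; sufficient & Limit of regularized problems\\
\addlinespace
\citet{LVB26} & Bregman--Wasserstein balls with power growth; intersections & Bounded variation & H\"older; sufficient & Concave envelope of a tilted distortion\\
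\midrule
This paper & $W_p$ balls and all convex quantile costs; intersections & Bounded Borel & Necessary and sufficient & Scalar maximization at each loss level\\
\bottomrule
\end{tabular}
\end{table}

We make three contributions. First, we solve \eqref{eq:main} for every bounded Borel $h$ and every $p$. With $p'$ the conjugate exponent, Theorem~\ref{thm:value} shows that
\begin{equation}\label{eq:intro}
S_h(\epsilon)=\min\bigl\{\rho_g(G_0)+\epsilon\|g'\|_{p'}:\ g\ge h,\ g(0)=0,\ g(1)=h(1)\bigr\},
\end{equation}
where $g$ is absolutely continuous. It also evaluates this minimum by one-dimensional operations and gives an exact test for finiteness. Theorem~\ref{thm:opt} identifies the worst-case distribution for $p>1$, and the radii at which one exists for $p=1$. These results cannot be reached through the regularization $h_\eta$, which may diverge without \eqref{eq:old} (Example~\ref{ex:fail}).

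Second, we settle the convexification question (Theorem~\ref{thm:conv}). For $p>1$, the minimizer in \eqref{eq:intro} is the greatest majorant of $h$ with the same endpoint values and the same worst-case value. For $p=1$, we give a necessary and sufficient condition, at every radius, for the concave envelope to be exact.

Third, the same analysis covers any finite family of convex constraints of integral form on the quantile function (Theorem~\ref{thm:general}). This includes Bregman generators without growth conditions, Cram\'er distances, support constraints, and a class of nonlinear losses. Proposition~\ref{prop:sharp} shows that our assumptions on transport costs are necessary for the dual formula.

Several ingredients are borrowed. Solving a problem one level set at a time is standard in total variation minimization \citep{CD09} and isotonic regression \citep{JMZ19}, and is close to generalized ironing \citep{T11}. Pointwise maximization of a survival function has been used in robust insurance with concave distortions \citep{BJ24,JZZ26}. Formula \eqref{eq:intro} is a relative of the dual of isotonic regression in \citet{BB72}, and its proof uses conjugation of integral functionals in the manner of \citet{R71}. Lipschitz envelopes are familiar from $W_1$ duality for expectations \citep{BM19,GK23}, where they act on the loss function; here they act on the distortion.

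Section~\ref{sec:setup} fixes notation and Section~\ref{sec:general} treats general costs. Section~\ref{sec:exact} solves \eqref{eq:main}, Section~\ref{sec:conv} studies convexification, and Section~\ref{sec:portfolio} turns to portfolio selection. Proofs are in Appendix~\ref{app}.

\section{Preliminaries and problem setup}\label{sec:setup}

\subsection{Quantiles, Wasserstein balls, and distortion riskmetrics}

Monotonicity is meant in the weak sense. For a distribution $F$ on $\R$, let $\bar F=1-F$, let $F^{-1}$ be the left quantile, and put $q_F(t)=F^{-1}(1-t)$ for $0<t<1$. The function $q_F$ is decreasing and right-continuous, and
\begin{equation}\label{eq:galois}
x<q_F(t)\iff t<\bar F(x).
\end{equation}
We write $e(x)=\id_{\{x<0\}}$ for the survival function of the point mass $\delta_0$. Let $\M_p$ be the set of distributions with finite $p$-th moment. Norms are taken in $L^p(0,1)$, and $W_p(F,G)=\|q_F-q_G\|_p$. In \eqref{eq:main} we always assume $G_0\in\M_p$ and $\epsilon>0$, and we write $q_0=q_{G_0}$.

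Let $\mathcal B$ be the set of bounded Borel functions $h:[0,1]\to\R$ with $h(0)=0$. For $h\in\mathcal B$, the \emph{distortion riskmetric} is
\[
\rho_h(F)=\int_\R\bigl[h(\bar F(x))-h(e(x))\bigr]\dd x .
\]
The integral is set to $-\infty$ if the negative part of the integrand is not integrable. For a random variable $X$ with distribution $F$, we also write $\rho_h(X)$.

By \eqref{eq:galois}, the measure $\mu_F=-\mathrm dq_F$ on $(0,1)$ is the image under $\bar F$ of Lebesgue measure on $\{0<\bar F<1\}$. Hence
\begin{equation}\label{eq:rep}
\rho_h(F)=h(1)\int_0^1q_F(t)\dd t+\int_{(0,1)}[h(t)-th(1)]\,\mu_F(\mathrm dt),\qquad F\in\M_1.
\end{equation}
In particular, $\rho_h$ is additive and positively homogeneous in $q_F$ wherever it is finite.

\subsection{Envelopes and majorants}

Let $h^*$ be the least concave majorant of $h$. Let $\widehat h(t)=\inf_{\delta>0}\sup_{|s-t|<\delta}h(s)$ for $0<t<1$, with $\widehat h=h$ at $0$ and $1$. Define
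\[
\G_h=\{g\text{ absolutely continuous on }[0,1]:\ g\ge h,\ g(0)=0,\ g(1)=h(1)\}
\]
and $\G_h^p=\{g\in\G_h:g'\in L^{p'}\}$. Clearly $\G_h=\G_{\widehat h}$. If this set is nonempty, then $\widehat h$ is upper semicontinuous on all of $[0,1]$. For $g\in\G_h^p$ and $F\in\M_p$, Fubini's theorem gives
\begin{equation}\label{eq:weak}
\rho_h(F)\le\rho_{\widehat h}(F)\le\rho_g(F)=\int_0^1q_F(t)g'(t)\dd t .
\end{equation}
The behavior of $h$ at the endpoints is measured by the nonnegative increasing function
\[
w_h(t)=\sup_{0\le s\le t}\max\{h(s),\,h(1-s)-h(1)\},\qquad 0\le t\le1 .
\]
We use the convention $\min\emptyset=\infty$.

\section{Worst-case distortion riskmetrics under convex quantile costs}\label{sec:general}

The solution of \eqref{eq:main} uses only that $W_p^p$ is a convex integral functional of the quantile function, so we begin at that level of generality.

Let $J\subseteq\R$ be an interval with interior $J^\circ\neq\emptyset$. A translation adds a constant to $\rho_h$, so we may assume $0\in J^\circ$. A \emph{convex quantile cost} is a Borel function $c:J\times(0,1)\to[0,\infty)$ that is continuous and convex in its first argument, with $c(x,\cdot)\in L^1$ for each $x\in J$. We set
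\[
C(F)=\int_0^1c(q_F(t),t)\dd t
\]
if $F$ is concentrated on $J$, and $C(F)=\infty$ otherwise. Let $\partial c$ be the right derivative of $c$ in $x\in J^\circ$. The function $\partial c(x,\cdot)$ is integrable because it lies between two difference quotients.

Given such costs $c_1,\dots,c_m$ on $J$ and $r\in\R^m$, consider
\[
\mathcal A=\{F:C_j(F)\le r_j,\ j=1,\dots,m\},\qquad S=\sup_{F\in\mathcal A}\rho_h(F).
\]
For $\lambda\in\R_+^m$, let $c_\lambda=\sum_j\lambda_jc_j$, with functional $C_\lambda$ and conjugate $c_\lambda^*(y,t)=\sup_{x\in J}\{xy-c_\lambda(x,t)\}$. For $x\in J^\circ$ and $t\in[0,1]$, define
\begin{gather*}
H_\lambda(x,t)=h(t)-h(e(x))-\int_{e(x)}^t\partial c_\lambda(x,s)\dd s,\qquad
M_\lambda(x)=\sup_{0\le t\le1}H_\lambda(x,t)\ge0,\\
D(\lambda)=\int_JM_\lambda(x)\dd x-C_\lambda(\delta_0)\in(-\infty,\infty].
\end{gather*}
Thus $H_\lambda(x,t)$ is the net reward for exceeding the loss level $x$ with probability $t$. The next result says that these probabilities can be optimized separately.

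\begin{theorem}\label{thm:general}
Let $h\in\mathcal B$, and suppose that some $F$ satisfies $C_j(F)<r_j$ for all $j$.
\begin{enumerate}
\item[(i)] Whether or not it is finite, $S=\min_{\lambda\in\R_+^m}\{\lambda^\top r+D(\lambda)\}$.
\item[(ii)] If $J=\R$, then $D(\lambda)=\min_{g\in\G_h}\int_0^1c_\lambda^*(g'(t),t)\dd t$ for every $\lambda\in\R^m_+$.
\item[(iii)] Suppose that $S<\infty$, and let $\lambda$ be any minimizer in (i). A distribution $F\in\mathcal A$ attains $S$ if and only if
\[
C_\lambda(F)=\lambda^\top r\qquad\text{and}\qquad
\bar F(x)\in\operatorname*{argmax}_{0\le t\le1}H_\lambda(x,t)\quad\text{for a.e.\ }x\in J.
\]
If $c_\lambda$ is strictly convex in $x$, this argmax has at most one element for all but countably many $x$, so at most one distribution attains $S$.
\item[(iv)] For $S$ and $\lambda$ as in (iii), the supremum is attained if $h$ is upper semicontinuous on $[0,1]$, $\mathcal A$ is weakly compact, and $D(\theta\lambda)<\infty$ for some $\theta\in[0,1)$.
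\end{enumerate}
\end{theorem}

\begin{example}[Admissible costs]\label{ex:costs}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{Transport balls.} Let $k(x,y)\ge0$ be continuous, convex in $x$, and $G_0$-integrable in $y$. Suppose that $k$ is \emph{submodular}, that is,
\[
k(x_1,y_1)+k(x_2,y_2)\le k(x_1,y_2)+k(x_2,y_1)\qquad\text{for }x_1<x_2,\ y_1<y_2.
\]
The comonotonic coupling then attains $T_k(F,G_0)=\inf\{\mathbb E\,k(X,Y):X\sim F,\,Y\sim G_0\}$ \citep{CSS76}. Hence $T_k(F,G_0)=C(F)$ for $c(x,t)=k(x,q_0(t))$. This covers $W_p$ for all $p\ge1$ and Bregman--Wasserstein divergences. The generators $e^x$ and $-\log x$, which \citet[Theorem~3.1]{LVB26} exclude, are allowed.
\item[(b)] \emph{Cram\'er distances.} For $a>1$ and $G_0\in\M_1$, take $c(x,t)=a\bigl|\int_{q_0(t)}^x|t-\bar G_0(y)|^{a-1}\dd y\bigr|$. By \eqref{eq:galois}, $c$ is convex in $x$ and $C(F)=\int_\R|F-G_0|^a\dd x$.
\item[(c)] \emph{Nonlinear losses.} Let $h$ be increasing, and let $\ell$ be continuous and strictly increasing on an interval $I$ carrying $G_0$. Consider maximizing $\rho_h(\ell(X))$ over the laws of $X$ on $I$ in a $W_p$ ball. Replacing a quantile function $q$ by $q\vee q_0$ cannot lower the objective, so only upward moves need to be charged. In terms of the law of $\ell(X)$, the cost is $(\ell^{-1}(x)-q_0(t))_+^p$ on $J=\ell(I)$. It is convex if $\ell$ is concave. It is also convex if $I=[0,\infty)$ and $\ell(z)=z^\gamma$ with $1<\gamma\le p$, since its derivative at $x=z^\gamma$ is $(p/\gamma)z^{p-\gamma}(1-q_0(t)/z)_+^{p-1}$.
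\end{enumerate}
Support constraints enter through $J$, and upper bounds on convex moments are costs that do not depend on $t$.
\end{example}

For a cost as in Example~\ref{ex:costs}(a) with $J=\R$ and $k(y,y)=0$, and for $r>0$, Theorem~\ref{thm:general} gives
\begin{equation}\label{eq:transport}
\sup_{T_k(F,G_0)\le r}\rho_h(F)=\inf_{\lambda\ge0,\ g\in\G_h}\Bigl\{\lambda r+\int_0^1\sup_{x\in\R}\bigl[xg'(t)-\lambda k(x,q_0(t))\bigr]\dd t\Bigr\}.
\end{equation}
Neither convexity nor submodularity can be dropped.

\begin{proposition}\label{prop:sharp}
Let $k:\R^2\to[0,\infty)$ be continuous with $k(y,y)=0$, and let $k(x,y)$ increase strictly to $\infty$ as $x$ moves away from $y$ in either direction. Suppose that \eqref{eq:transport} holds for all $r>0$, all finitely supported $G_0$, and all $h\in\mathcal B$ of bounded variation. Then $k$ is convex in $x$ and submodular.
\end{proposition}

\section{Exact worst-case value under Wasserstein ambiguity}\label{sec:exact}

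\subsection{Finiteness and dual formulas}

We return to \eqref{eq:main}. The cost of moving the exceedance probability at level $x$ from $\bar G_0(x)$ to $t$ is
\[
\kappa(x,t)=\biggl|\int_{\bar G_0(x)}^t|x-q_0(s)|^{p-1}\dd s\biggr|,
\]
which is read as $|t-\bar G_0(x)|$ when $p=1$. For the case $p=1$ we also need
\[
\lambda_0=\sup_{0<t\le1}\frac{w_h(t)}t,\qquad h^{(\lambda)}(s)=\sup_{0\le t\le1}\{h(t)-\lambda|t-s|\}.
\]
The function $h^{(\lambda)}$ is the least $\lambda$-Lipschitz majorant of $h$.

\begin{theorem}\label{thm:value}
Let $1\le p<\infty$, $G_0\in\M_p$, $\epsilon>0$, and $h\in\mathcal B$.
\begin{enumerate}
\item[(i)] The value $S_h(\epsilon)$ is finite if and only if
\begin{equation}\label{eq:finite}
t\mapsto w_h(t)/t\quad\text{belongs to }L^{p'}(0,1).
\end{equation}
This condition holds whenever $\rho_h$ is real-valued on $\M_p$.
\item[(ii)] We have $S_h(\epsilon)=S_{\widehat h}(\epsilon)$ and
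\begin{align}
S_h(\epsilon)&=\min_{g\in\G_h^p}\bigl\{\rho_g(G_0)+\epsilon\|g'\|_{p'}\bigr\}\label{eq:major}\\
&=\min_{\lambda\ge0}\Bigl\{\frac{\lambda\epsilon^p}p+\int_\R\Bigl(\sup_{0\le t\le1}\bigl[h(t)-\lambda\kappa(x,t)\bigr]-h(e(x))\Bigr)\dd x\Bigr\}.\label{eq:level}
\end{align}
\item[(iii)] If $p=1$ and \eqref{eq:finite} holds, then
\begin{equation}\label{eq:lip}
S_h(\epsilon)=\min_{\lambda\ge\lambda_0}\bigl\{\lambda\epsilon+\rho_{h^{(\lambda)}}(G_0)\bigr\}.
\end{equation}
\end{enumerate}
\end{theorem}

Real-valuedness on $\M_p$ is a standing assumption of \citet{LWW26}. Theorem~\ref{thm:value} therefore gives a finite exact value for every riskmetric in their framework. Condition \eqref{eq:finite} is strictly weaker than \eqref{eq:old} also for $p>1$. For instance, an increasing $h$ equal to $t^{1/p}/\log(1/t)$ near zero satisfies \eqref{eq:finite}, but it violates both \eqref{eq:old} and the H\"older condition of \citet{LVB26}.

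The two formulas serve different purposes. Formula \eqref{eq:level} computes the value by minimizing a convex function of one variable. Formula \eqref{eq:major} certifies it: every majorant gives an upper bound, every feasible distribution gives a lower bound, and there is no gap.

\begin{example}[Failure of regularization]\label{ex:fail}
Let $h=\sum_ia_i\id_{\{t_i\}}$ with distinct $t_i\in(0,1)$ and summable $a_i>0$. The regularization $h_\eta$ of \citet[equation~(24)]{LWW26} is then a sum of tent functions. The $i$-th tent has height $a_i$ at $t_i$, left width $\eta\wedge(t_i/2)$, and right width $\eta\wedge((1-t_i)/2)$.

For $n\ge2$, choose a set $A_n$ of $\lceil2^n/n^2\rceil$ points in $[2^{-n},\frac98\,2^{-n}]$, and let $h=\sum_n2^{-n}\id_{A_n}$. This function has bounded variation and $0\le h(t)\le t\wedge(1-t)$. Thus $\rho_h$ is real-valued on $\M_1$ and $S_h(\epsilon)<\infty$. For fixed $\eta$ and all large $n$, however, $h_\eta(2^{-n})\ge\frac34n^{-2}$. By \eqref{eq:finite}, $S_{h_\eta}(\epsilon)=\infty$ for every $\eta>0$ and every $p$.

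Even under \eqref{eq:old}, convergence can be arbitrarily slow. Take $G_0=\delta_0$ and $h=\id_{\{1/2\}}+\sum_{n\ge1}2^{-n}\id_{\{(1+\eta_n)/2\}}$, where $\eta_n\le1/4$ is any sequence decreasing strictly to zero. The majorant $2(t\wedge(1-t))$ gives $S_h(\epsilon)\le2\epsilon$. The distribution $(\delta_{-\epsilon}+\delta_\epsilon)/2$ gives $S_{h_{\eta_n}}(\epsilon)\ge2\epsilon h_{\eta_n}(1/2)\ge2\epsilon+2^{-n}\epsilon$.
\end{example}

\subsection{Worst-case distributions}

Theorem~\ref{thm:general}(iii) describes all maximizers in \eqref{eq:main}. We now decide when one exists. The Wasserstein ball is weakly compact, since it is tight by Markov's inequality and closed by Fatou's lemma. If $h^*\equiv0$, then $D(0)=0$, and Theorem~\ref{thm:general}(iv) with $\theta=0$ shows that $S_{\widehat h}(\epsilon)$ is attained for every $p$. We call the problem \emph{degenerate} if $h^*\equiv0$ and $S_h(\epsilon)=0$. In that case, removing the constraint does not change the value.

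For $p=1$ and $\lambda_0<\infty$, let $T(s)$ be the nonempty compact set of maximizers of $t\mapsto\widehat h(t)-\lambda_0|t-s|$ on $[0,1]$. Put
\[
d_-(s)=\min_{t\in T(s)}|t-s|,\qquad d_+(s)=\max_{t\in T(s)}|t-s|,\qquad
\epsilon_\pm=\int_\R d_\pm(\bar G_0(x))\dd x\in[0,\infty].
\]

\begin{theorem}\label{thm:opt}
Suppose that $h\in\mathcal B$ satisfies \eqref{eq:finite}.
\begin{enumerate}
\item[(i)] Let $p>1$, let the problem be nondegenerate, and let $\lambda^*$ be a minimizer in \eqref{eq:level}. Then $\lambda^*>0$, and $S_{\widehat h}(\epsilon)$ has a unique maximizer $F^*$. It satisfies $W_p(F^*,G_0)=\epsilon$ and
\begin{equation}\label{eq:Fstar}
\bar F^*(x)=\operatorname*{argmax}_{0\le t\le1}\bigl\{\widehat h(t)-\lambda^*\kappa(x,t)\bigr\}\qquad\text{for a.e.\ }x\in\R.
\end{equation}
The supremum $S_h(\epsilon)$ is attained if and only if $h=\widehat h$ holds $\mu_{F^*}$-a.e.
\item[(ii)] In the setting of (i), the unique minimizer in \eqref{eq:major} is
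\begin{equation}\label{eq:geps}
g_\epsilon(t)=\lambda^*\int_0^t|q_{F^*}(s)-q_0(s)|^{p-1}\sgn\bigl(q_{F^*}(s)-q_0(s)\bigr)\dd s.
\end{equation}
There is $\gamma_p>0$, depending only on $p$, such that every feasible $F$ satisfies
\begin{equation}\label{eq:stab}
S_h(\epsilon)-\rho_h(F)\ge\gamma_p\lambda^*\epsilon^p\bigl(W_p(F,F^*)/\epsilon\bigr)^{p\vee2}.
\end{equation}
\item[(iii)] Let $p=1$ and $h^*\not\equiv0$. Then $S_h(\epsilon)=\lambda_0\epsilon+\rho_{h^{(\lambda_0)}}(G_0)$ if and only if $\epsilon\ge\epsilon_-$. If $h=\widehat h$, then $S_h(\epsilon)$ is attained if and only if $\epsilon\le\epsilon_+$.
\end{enumerate}
\end{theorem}

For $p=2$, $\kappa(x,t)$ equals $xt-\int_0^tq_0$ up to a function of $x$. Then \eqref{eq:Fstar} says that $q_{F^*}$ is the derivative of the concave envelope of $\widehat h(t)/\lambda^*+\int_0^tq_0$. Under their additional assumptions on $h$, this case, together with its attainment criterion and stability bound, is due to \citet[Theorem~3.1 and Proposition~3.3]{LVB26}. For absolutely continuous $h$ with $h'\in L^{p'}$, $F^*$ is the distribution that \citet[Proposition~2]{LWW26} describe by a min--max formula.

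\begin{example}[Gini deviation plus a median]\label{ex:gini}
Let $p=1$, let $G_0$ be uniform on $[0,1]$, and let $h(t)=t(1-t)+\frac3{16}\id_{[1/2,1]}(t)$. This distortion is discontinuous and violates \eqref{eq:old}. Here $\lambda_0=1$ and $\rho_h(G_0)=25/96$. For $\lambda\ge1$, we have $h^{(\lambda)}=h$ on $[1/2,1]$ and
\[
h^{(\lambda)}(\tfrac12-v)=h(\tfrac12-v)+\bigl(\tfrac3{16}+v^2-\lambda v\bigr)_+,\qquad 0<v\le\tfrac12 .
\]
Hence $d_\pm(s)=(\frac12-s)\id_{(1/4,1/2)}(s)$ for $s\ne1/4$, and $\epsilon_-=\epsilon_+=1/32$. Formula \eqref{eq:lip} gives
\[
S_h(\epsilon)=
\begin{cases}
\frac{25}{96}+\frac3{16}(2\epsilon)^{1/2}+\frac13(2\epsilon)^{3/2},&\epsilon\le1/32,\\[2pt]
\frac9{32}+\epsilon,&\epsilon\ge1/32.
\end{cases}
\]
A worst-case distribution exists exactly when $\epsilon\le1/32$.
\end{example}

\section{Worst-case distortion riskmetrics by partial convexification}\label{sec:conv}

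We next ask how much $h$ can be enlarged without changing the worst-case value. Under \eqref{eq:finite}, the set $\{\widehat h<h^*\}$ is an open subset of $(0,1)$. Let $\I_h$ be the collection of its component intervals. The envelope $h^*$ is affine on each of them, since otherwise a short chord would give a smaller concave majorant.

For $p=1$, let $\I_h^+$ and $\I_h^-$ collect the intervals on which $h^*$ has slope $\lambda_0$ and $-\lambda_0$, respectively, and let $\I_h^0$ collect the others. Define
\[
\epsilon_c=\sum_{(a,b)\in\I_h^+}\int_a^b\bigl[q_0(a+)-q_0(t)\bigr]\dd t+\sum_{(a,b)\in\I_h^-}\int_a^b\bigl[q_0(t)-q_0(b-)\bigr]\dd t\in[0,\infty].
\]

\begin{theorem}\label{thm:conv}
Suppose that $h\in\mathcal B$ satisfies \eqref{eq:finite} and $h^*\not\equiv0$.
\begin{enumerate}
\item[(i)] If $p>1$, then $\widehat h\le g_\epsilon\le h^*$, and $g_\epsilon$ increases pointwise with $\epsilon$. For every $f\in\mathcal B$ with $f\ge h$ and $f(1)=h(1)$,
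\[
S_f(\epsilon)=S_h(\epsilon)\iff f\le g_\epsilon .
\]
\item[(ii)] If $p=1$, then, for every $\epsilon>0$,
\[
S_{h^*}(\epsilon)=S_h(\epsilon)\iff q_0\text{ is constant on each interval of }\I_h^0\text{ and }\epsilon\ge\epsilon_c.
\]
\end{enumerate}
\end{theorem}

For $p>1$, \citet[Theorem~1]{LWW26} show that the choice $f=h^*$ is exact precisely when $q_0$ is constant on every interval of $\I_h$. Part (i) identifies all exact choices for every benchmark. For $p=1$, their theorem gives sufficiency of this constancy, and a strict gap at small radii when it fails. Part (ii) decides all remaining cases.

\begin{example}[VaR and RVaR against ES]
For $\mathrm{VaR}_\alpha$ and $\mathrm{RVaR}_{\alpha,\beta}$ with $0<\alpha<\beta<1$, we have $\rho_{h^*}=\mathrm{ES}_\alpha$ and $\I_h=\I_h^+=\{(0,1-\alpha)\}$. Over a $W_1$ ball, their worst-case values therefore equal that of $\mathrm{ES}_\alpha$ if and only if
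\[
\epsilon\ge(1-\alpha)\bigl[q_0(0+)-\mathrm{ES}_\alpha(G_0)\bigr].
\]
This never happens if $G_0$ is unbounded above. For the uniform distribution on $[0,1]$ and $\alpha=1/2$, the threshold is $1/8$. This is the radius at which \citet[Example~1]{LWW26} observed equality.
\end{example}

\section{Application to robust portfolio selection}\label{sec:portfolio}

Let $\mathbf X_0$ be any vector of $d$ asset losses with finite $p$-th moments. Let the law of $\mathbf X$ range over the $p$-Wasserstein ball of radius $\epsilon$ around that of $\mathbf X_0$, with $\R^d$ carrying the $\ell^s$-norm. By \citet[Theorem~5]{MWW26}, the laws of $\bm\omega^\top\mathbf X$ form exactly the one-dimensional ball of radius $\epsilon\|\bm\omega\|_{s'}$ around the law of $\bm\omega^\top\mathbf X_0$. Under \eqref{eq:finite}, formula \eqref{eq:major} therefore gives, for every $\mathcal W\subseteq\R^d\setminus\{0\}$,
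\[
\inf_{\bm\omega\in\mathcal W}\ \sup_{\mathbf X}\rho_h(\bm\omega^\top\mathbf X)
=\inf_{g\in\G_h^p}\ \inf_{\bm\omega\in\mathcal W}\bigl\{\rho_g(\bm\omega^\top\mathbf X_0)+\epsilon\|g'\|_{p'}\|\bm\omega\|_{s'}\bigr\}.
\]
For $p=1$, formula \eqref{eq:lip} reduces the right-hand side to
\[
\inf_{\lambda\ge\lambda_0}\ \inf_{\bm\omega\in\mathcal W}\bigl\{\rho_{h^{(\lambda)}}(\bm\omega^\top\mathbf X_0)+\lambda\epsilon\|\bm\omega\|_{s'}\bigr\}.
\]
For coherent distortion risk measures, Wasserstein robustness is known to be equivalent to a norm penalty \citep{WLM22}. For a general $h$, the penalty remains and the distortion is optimized along with the portfolio. The benchmark need not be elliptical, although the minimization over $\bm\omega$ may be nonconvex.

\section{Concluding remarks}

Worst-case distortion riskmetrics over Wasserstein balls can be evaluated with no regularity of the distortion function. One checks \eqref{eq:finite}, maximizes a scalar function at each loss level, and selects one multiplier. Convexity of the cost ensures that the separate maximizations are consistent with a single distribution.

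Proposition~\ref{prop:sharp} marks the limit of the dual formula among transport costs. Costs that are nonconvex or not submodular, shape constraints such as unimodality, and nonlinear losses of several risk factors are not covered by our results.

\appendix
\section{Proofs and auxiliary results}\label{app}

\subsection{Results and proofs for Section~\ref{sec:general}}

Let $E$ be the vector space of functions on $(0,1)$ with basis $\{\id_{(0,t)}:0<t\le1\}$. Linear functionals on $E$ correspond one-to-one to functions $f:[0,1]\to\R$ with $f(0)=0$, through $L_f(\id_{(0,t)})=f(t)$. Let $E^\downarrow$ be the convex cone of decreasing elements of $E$. It is generated by the basis and $-\id_{(0,1)}$. Its elements are the functions $q_F$ with $F$ finitely supported, and \eqref{eq:rep} gives $L_h(q_F)=\rho_h(F)$ for these $F$. Let $Q$ be the convex set of $J$-valued elements of $E^\downarrow$.

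In the two lemmas below we fix one convex quantile cost $c$ and drop $\lambda$ from the notation. For any $J$-valued Borel function $v$, we write $C(v)=\int_0^1c(v(t),t)\dd t$.

\begin{lemma}\label{lem:level}
If $C(F)<\infty$, then
\begin{equation}\label{eq:layer}
C(F)-C(\delta_0)=\int_J\int_{e(x)}^{\bar F(x)}\partial c(x,t)\dd t\dd x,
\end{equation}
with absolute convergence, and consequently
\begin{equation}\label{eq:lagr}
\rho_h(F)-C(F)=\int_JH(x,\bar F(x))\dd x-C(\delta_0)\le D.
\end{equation}
Moreover, $D=\sup_{q\in Q}\{L_h(q)-C(q)\}$.
\end{lemma}

\begin{proof}
Choose $t_1=0$, $t_2=1$, $t_3,\dots$ such that the points $(t_i,h(t_i))$ are dense in the graph of $h$. The integral term in $H$ is continuous in $t$, so $M(x)=\sup_iH(x,t_i)$. In particular, $M$ is Borel.

For $z\in J$,
\[
c(z,t)-c(0,t)=\int_J\partial c(x,t)\bigl(\id_{\{x<z\}}-e(x)\bigr)\dd x.
\]
The integral of the absolute value is the variation of $c(\cdot,t)$ between $0$ and $z$. It is at most $c(z,t)+c(0,t)$, because $c(\cdot,t)$ is convex and nonnegative. Taking $z=q_F(t)$ and using Fubini's theorem and \eqref{eq:galois} gives \eqref{eq:layer}. Since $\bar F=e$ a.e.\ outside $J$, \eqref{eq:lagr} follows. In particular, $L_h-C\le D$ on $Q$.

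For the reverse inequality, take compact intervals $[a_n,b_n]$ increasing to $J^\circ$, with $a_n<0<b_n$. For $n\ge2$ and $x\in[a_n,b_n]$, let $\tau_n(x)$ be the first maximizer of $H(x,\cdot)$ in the list $t_1,\dots,t_n$. Define
\[
q_n(t)=a_n+\int_{a_n}^{b_n}\id_{\{t<\tau_n(x)\}}\dd x,\qquad 0<t<1.
\]
As $\tau_n$ is Borel with finitely many values, we have $q_n\in Q$ and
\[
L_h(q_n)=\int_{a_n}^{b_n}\bigl[h(\tau_n(x))-h(e(x))\bigr]\dd x.
\]
The set $\{x\in[a_n,b_n]:t<\tau_n(x)\}$ has the same measure as $[a_n,q_n(t)]$. Since $\partial c(\cdot,t)$ is increasing, its integral over that set is at least its integral over this interval. Therefore
\[
c(q_n(t),t)-c(0,t)\le\int_{a_n}^{b_n}\partial c(x,t)\bigl(\id_{\{t<\tau_n(x)\}}-e(x)\bigr)\dd x.
\]
The integrand is dominated by $|\partial c(a_n,t)|+|\partial c(b_n,t)|$. Integrating in $t$ yields
\[
L_h(q_n)-C(q_n)\ge\int_{a_n}^{b_n}\max_{i\le n}H(x,t_i)\dd x-C(\delta_0).
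\]
The last integrand is nonnegative, so the right-hand side increases to $D$ by monotone convergence.
\end{proof}

\begin{lemma}\label{lem:major}
If $J=\R$, then $D=\min_{g\in\G_h}\int_0^1c^*(g'(t),t)\dd t$.
\end{lemma}

\begin{proof}
The integral is well defined because $c^*(y,t)\ge-c(0,t)$. For $g\in\G_h$ and $q\in E^\downarrow$,
\[
L_h(q)\le L_g(q)=\int_0^1qg'\dd t\le C(q)+\int_0^1c^*(g'(t),t)\dd t.
\]
By Lemma~\ref{lem:level}, $D$ is at most the infimum over $g$. It remains to construct a minimizer when $D<\infty$.

Define $\Phi(v)=\inf_{q\in E^\downarrow}\{C(q+v)-L_h(q)\}$ for $v\in E$. This function is convex, with $\Phi\le C<\infty$ and $\Phi(0)=-D$. It is real-valued, since $\Phi(v)=-\infty$ and $\Phi(-v)<\infty$ would force $\Phi(0)=-\infty$. Its directional derivative at $0$ is therefore real-valued and sublinear. The Hahn--Banach theorem gives a linear functional $L_g$ with $L_g\le\Phi-\Phi(0)$, that is,
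\begin{equation}\label{eq:HB}
L_g(v)+L_h(q)\le C(q+v)+D,\qquad v\in E,\ q\in E^\downarrow.
\end{equation}
Taking $v=-q$ shows that $L_h-L_g$ is bounded above on the cone $E^\downarrow$, and hence nonpositive there. Thus $g\ge h$ and $g(1)=h(1)$. Taking $q=0$ in \eqref{eq:HB} gives $L_g(v)\le C(v)+D$ on $E$.

Let $(a_i,b_i)\subseteq(0,1)$ be finitely many disjoint intervals with union $A$. Apply the last inequality to $v=n\sum_i\sgn(g(b_i)-g(a_i))(\id_{(0,b_i)}-\id_{(0,a_i)})$. We obtain
\[
\sum_i|g(b_i)-g(a_i)|\le\frac{D+C(\delta_0)}n+\frac1n\int_A\bigl[c(n,t)+c(-n,t)\bigr]\dd t.
\]
Choosing first $n$ large and then the measure of $A$ small proves that $g$ is absolutely continuous. Hence $g\in\G_h$, and
\[
\int_0^1\bigl[v(t)g'(t)-c(v(t),t)\bigr]\dd t\le D,\qquad v\in E.
\]
Every bounded Borel function is an a.e.\ limit of a uniformly bounded sequence in $E$. Since $c(x,t)\le c(n,t)+c(-n,t)$ for $|x|\le n$, dominated convergence extends the inequality to all bounded Borel $v$. Enumerate the rationals starting with $0$, and let $v_n(t)$ be the first maximizer of $xg'(t)-c(x,t)$ among the first $n$ of them. Monotone convergence along $v_n$ gives $\int_0^1c^*(g'(t),t)\dd t\le D$.
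\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) By \eqref{eq:lagr}, $S\le\lambda^\top r+D(\lambda)$ for all $\lambda\in\R_+^m$. This proves the claim if $S=\infty$, so assume $S<\infty$.

Let $F$ be strictly feasible, and round $q_F$ towards zero to the finite grid $2^{-n}\mathbb Z\cap[-n,n]$. The resulting functions $q_n$ agree a.e.\ with elements of $Q$ and converge to $q_F$. By convexity, $c_j(q_n(t),t)\le c_j(q_F(t),t)+c_j(0,t)$. Dominated convergence gives $C_j(q_n)\to C_j(F)$, so $Q$ contains a strictly feasible point. Consequently,
\[
S^0=\sup\{L_h(q):q\in Q,\ C_j(q)\le r_j\text{ for all }j\}
\]
is finite, and $S^0\le S$. A concave program on a convex subset of a vector space has a Lagrange multiplier if it has finitely many real-valued convex constraints, a strictly feasible point, and a finite value \citep[Section~8.3, Theorem~1]{L69}. Thus, for some $\lambda\in\R^m_+$,
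\[
S^0=\lambda^\top r+\sup_{q\in Q}\{L_h(q)-C_\lambda(q)\}=\lambda^\top r+D(\lambda)\ge S,
\]
where the second equality is Lemma~\ref{lem:level}.

(ii) This is Lemma~\ref{lem:major} applied to $c_\lambda$.

(iii) For $F\in\mathcal A$, part (i) and \eqref{eq:lagr} give
\begin{equation}\label{eq:gap}
S-\rho_h(F)=\bigl[\lambda^\top r-C_\lambda(F)\bigr]+\int_J\bigl[M_\lambda(x)-H_\lambda(x,\bar F(x))\bigr]\dd x.
\end{equation}
The first bracket and the integrand are nonnegative, which proves the characterization.

Now let $c_\lambda$ be strictly convex in $x$. Suppose that $t$ and $t'$ maximize $H_\lambda(x,\cdot)$ and $H_\lambda(x',\cdot)$, respectively, with $x<x'$. Adding the two optimality inequalities gives
\[
\int_t^{t'}\bigl[\partial c_\lambda(x,s)-\partial c_\lambda(x',s)\bigr]\dd s\ge0.
\]
The integrand is negative, so $t'\le t$. Hence open intervals spanned by maximizers at different levels are disjoint, and only countably many levels have more than one maximizer.

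(iv) Take $F_n\in\mathcal A$ with $\rho_h(F_n)\to S$ and $F_n\to F\in\mathcal A$ weakly. Then $\bar F_n\to\bar F$ a.e., and \eqref{eq:gap} shows that $C_\lambda(F_n)\to\lambda^\top r$. The function $H_{\theta\lambda}(x,\cdot)$ is upper semicontinuous and bounded above by $M_{\theta\lambda}(x)$, which is integrable. Fatou's lemma and \eqref{eq:lagr} therefore give
\[
S-\theta\lambda^\top r=\lim_{n\to\infty}\bigl[\rho_h(F_n)-\theta C_\lambda(F_n)\bigr]\le\rho_h(F)-\theta C_\lambda(F).
\]
Thus $\rho_h(F)$ is finite. Using \eqref{eq:gap} once more,
\[
0\le S-\rho_h(F)\le\theta\bigl[\lambda^\top r-C_\lambda(F)\bigr]\le\theta\bigl[S-\rho_h(F)\bigr].
\]
Since $\theta<1$, we conclude that $\rho_h(F)=S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The right-hand side of \eqref{eq:transport} is concave in $r$. Take $G_0=\delta_y$ and $h=\id_{[1/2,1]}$, so that $\rho_h$ is the upper median. Raising it to $z>y$ costs at least $k(z,y)/2$, with equality for $(\delta_y+\delta_z)/2$. The left-hand side is therefore the solution $z>y$ of $k(z,y)=2r$. Its concavity in $r$ means that $k(\cdot,y)$ is convex on $[y,\infty)$. The choice $h=-\id_{(1/2,1]}$ gives convexity on $(-\infty,y]$ in the same way. Since $k(\cdot,y)$ is minimal at $y$, it is convex on $\R$.

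Suppose that submodularity fails at $x_1<x_2$ and $y_1<y_2$. Let $F=(\delta_{x_1}+\delta_{x_2})/2$ and $G_0=(\delta_{y_1}+\delta_{y_2})/2$. We can choose $r$ with
\[
T_k(F,G_0)<r<B:=\int_0^1k(q_F(t),q_0(t))\dd t.
\]
Let $h\in\mathcal B$ be continuous and piecewise linear, with $h'(t)$ a subgradient of $k(\cdot,q_0(t))$ at $q_F(t)$. With $\lambda=1$ and $g=h$, the right-hand side of \eqref{eq:transport} is at most $r+\rho_h(F)-B<\rho_h(F)$. This contradicts the feasibility of $F$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:exact}}

From now on, $J=\R$, $m=1$, $c(x,t)=|x-q_0(t)|^p/p$, and $r=\epsilon^p/p$. The benchmark $G_0$ is strictly feasible, so Theorem~\ref{thm:general} applies.

\begin{proof}[Proof of Theorem~\ref{thm:value}]
We begin with (ii). By \eqref{eq:galois}, $\kappa(x,t)=\int_{\bar G_0(x)}^t\partial c(x,s)\dd s$. Hence
\begin{equation}\label{eq:Hk}
H_\lambda(x,t)=h(t)-\lambda\kappa(x,t)-h(e(x))+\lambda\kappa(x,e(x)).
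\end{equation}
Equation \eqref{eq:layer} with $F=G_0$ gives $C(\delta_0)=\int_\R\kappa(x,e(x))\dd x$. So $D(\lambda)$ is the integral in \eqref{eq:level}, and that formula is Theorem~\ref{thm:general}(i).

Next, $c_\lambda^*(y,t)=yq_0(t)+\chi_\lambda(y)$, where $\chi_\lambda(y)=\lambda^{1-p'}|y|^{p'}/p'$ if $p>1$ and $\lambda>0$. If $p=1$ or $\lambda=0$, then $\chi_\lambda(y)$ is $0$ for $|y|\le\lambda$ and $\infty$ otherwise. In the first case, Young's inequality bounds $|yq_0|$ by $\chi_\lambda(y)/2$ plus a multiple of $|q_0|^p$. In all cases, therefore, $\int_0^1c_\lambda^*(g'(t),t)\dd t=\infty$ unless $g'\in L^{p'}$. Theorem~\ref{thm:general}(ii) becomes
\begin{equation}\label{eq:Dg}
D(\lambda)=\min_{g\in\G_h^p}\Bigl\{\rho_g(G_0)+\int_0^1\chi_\lambda(g'(t))\dd t\Bigr\}.
\end{equation}
For fixed $g\in\G_h^p$, the minimum of $\lambda\epsilon^p/p+\int_0^1\chi_\lambda(g')\dd t$ over $\lambda\ge0$ is $\epsilon\|g'\|_{p'}$, attained at $\lambda=\epsilon^{1-p}\|g'\|_{p'}$. This proves \eqref{eq:major}. Since $\G_h^p=\G_{\widehat h}^p$, both $D$ and the worst-case value are unchanged when $h$ is replaced by $\widehat h$.

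For (i), formula \eqref{eq:major} shows that $S_h(\epsilon)<\infty$ if and only if $\G_h^p\ne\emptyset$. If $g\in\G_h^p$, then
\[
w_h(t)\le\int_0^t\bigl(|g'(s)|+|g'(1-s)|\bigr)\dd s.
\]
Since $1<p'\le\infty$, Hardy's inequality gives \eqref{eq:finite}. Conversely, assume \eqref{eq:finite} and put
\[
a(t)=\frac1{\log2}\int_0^{2t}\frac{w_h(s\wedge1)}s\dd s,\qquad g(t)=\min\{a(t),\,h(1)+a(1-t)\}.
\]
Then $a(0)=0$ and $a'\in L^{p'}$. Also $a\ge w_h$, because $w_h$ is increasing. Hence $g\ge h$, while $g(0)\le0$ and $g(1)\le h(1)$. It follows that $g\in\G_h^p$.

Suppose now that \eqref{eq:finite} fails. Applying the equivalence just proved with benchmark $\delta_0$ and radius $1$, we find $F_n$ with $\|q_{F_n}\|_p\le1$ and $\rho_h(F_n)\ge4^n$. Let $F\in\M_p$ satisfy $q_F=\sum_n2^{-n}q_{F_n}$ a.e. Then $\mu_F\ge2^{-n}\mu_{F_n}$, and \eqref{eq:rep} gives
\[
\int_{(0,1)}[h(t)-th(1)]_+\,\mu_F(\mathrm dt)\ge2^{-n}\bigl(4^n-|h(1)|\bigr)\qquad\text{for all }n.
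\]
So $\rho_h(F)$ is not finite, which completes (i).

For (iii), a $\lambda$-Lipschitz element of $\G_h$ forces $w_h(t)\le\lambda t$. By \eqref{eq:Dg}, $D(\lambda)=\infty$ for $\lambda<\lambda_0$. For $\lambda\ge\lambda_0$, we have $h^{(\lambda)}(0)=0$ and $h^{(\lambda)}(1)=h(1)$. The integral in \eqref{eq:level} then equals $\rho_{h^{(\lambda)}}(G_0)$, which is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(i) By \eqref{eq:Dg}, $D(0)$ is finite only if $0\in\G_h$, that is, if $h^*\equiv0$. In that case $D(0)=0$. Nondegeneracy therefore gives $\lambda^*>0$. Equation \eqref{eq:Dg} also shows that $D$ is finite on $(0,\infty)$.

Apply Theorem~\ref{thm:general}(iii) and (iv) to $\widehat h$, with $\theta=1/2$. In view of \eqref{eq:Hk}, there is a unique maximizer $F^*$, and it satisfies $W_p(F^*,G_0)=\epsilon$ and \eqref{eq:Fstar}. Any maximizer for $h$ is one for $\widehat h$, so it must be $F^*$. By \eqref{eq:rep}, $\rho_h(F^*)=\rho_{\widehat h}(F^*)$ if and only if $h=\widehat h$ holds $\mu_{F^*}$-a.e.

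(ii) Write $u=(q_{F^*}-q_0)/\epsilon$, so that $\|u\|_p=1$. For $g\in\G_h^p$, \eqref{eq:weak} and the inequalities of H\"older and Young give
\begin{equation}\label{eq:chain}
\begin{aligned}
S_h(\epsilon)=\rho_{\widehat h}(F^*)&\le\rho_g(G_0)+\epsilon\int_0^1ug'\dd t\le\rho_g(G_0)+\epsilon\|g'\|_{p'}\\
&\le\frac{\lambda^*\epsilon^p}p+\rho_g(G_0)+\int_0^1\chi_{\lambda^*}(g')\dd t.
\end{aligned}
\end{equation}
If $g$ attains \eqref{eq:Dg} at $\lambda^*$, then all of these are equalities, and the equality case of Young's inequality gives $g=g_\epsilon$. So $g_\epsilon$ is the unique minimizer in \eqref{eq:Dg} at $\lambda^*$, and it is a minimizer in \eqref{eq:major}.

Let $Z$ be the union of $\{0,1\}$ and the support of $\mu_{F^*}$. We record that
\begin{equation}\label{eq:contact}
g_\epsilon=\widehat h\quad\mu_{F^*}\text{-a.e.},\qquad g_\epsilon\text{ is convex on each component of }[0,1]\setminus Z.
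\end{equation}
The first assertion follows from \eqref{eq:rep}, since the first inequality in \eqref{eq:chain} is an equality. The second follows from \eqref{eq:geps}, because $q_{F^*}$ is constant on such a component and $q_0$ is decreasing.

Let $g$ be any minimizer in \eqref{eq:major}. By nondegeneracy, $g\not\equiv0$. The first two inequalities in \eqref{eq:chain} are equalities, so $g=\widehat h$ holds $\mu_{F^*}$-a.e.\ and $g=ag_\epsilon$ for some $a>0$. Suppose that $a\ne1$. Then $h(1)=0$ and $g_\epsilon=0$ on $Z$. Hence $S_h(\epsilon)=\rho_{g_\epsilon}(F^*)=0$, and $h\le g_\epsilon\le0$ by \eqref{eq:contact}. This contradicts nondegeneracy, so $g=g_\epsilon$.

For feasible $F$, put $v=(q_F-q_0)/\epsilon$. We have $\int_0^1ug_\epsilon'\dd t=\|g_\epsilon'\|_{p'}=\lambda^*\epsilon^{p-1}$. Writing $u-v=2u-(u+v)$, we obtain
\[
S_h(\epsilon)-\rho_h(F)\ge\epsilon\int_0^1(u-v)g_\epsilon'\dd t\ge\lambda^*\epsilon^p\bigl(2-\|u+v\|_p\bigr).
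\]
The uniform convexity of $L^p$ \citep{H56} gives $2-\|u+v\|_p\ge\gamma_p\|u-v\|_p^{p\vee2}$ whenever $\|u\|_p,\|v\|_p\le1$. This proves \eqref{eq:stab}.

(iii) Since $h^*\not\equiv0$, we have $\lambda_0>0$. Passing from $h$ to $\widehat h$ changes none of $\lambda_0$, $h^{(\lambda)}$, and $S_h(\epsilon)$, so we assume $h=\widehat h$.

\emph{Step 1: monotone selections.} Choose $t_\pm(s)\in T(s)$ with $|t_\pm(s)-s|=d_\pm(s)$. We claim that both functions are increasing. Let $s<s'$, $t\in T(s)$, and $t'\in T(s')$ with $t'<t$, and put $\phi(z)=|t-z|-|t'-z|$. Optimality gives
\[
\lambda_0\phi(s)\le h(t)-h(t')\le\lambda_0\phi(s').
\]
The function $\phi$ is decreasing, and strictly so on $[t',t]$. Hence $\phi(s)=\phi(s')=\pm(t-t')$, and both $t$ and $t'$ lie in $T(s)\cap T(s')$. One of these two points is strictly farther than the other from both $s$ and $s'$. So $t$ and $t'$ cannot both be nearest choices, and they cannot both be farthest choices. This proves the claim. In particular, $d_\pm$ are Borel and $\tau_\pm=t_\pm\circ\bar G_0$ are decreasing.

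\emph{Step 2: the derivative at $\lambda_0$.} Fix $s$. For $\lambda>\lambda_0$, let $t_\lambda$ attain the supremum defining $h^{(\lambda)}(s)$. Then
\[
|t_\lambda-s|\le\frac{h^{(\lambda_0)}(s)-h^{(\lambda)}(s)}{\lambda-\lambda_0}\le d_-(s).
\]
As $\lambda\downarrow\lambda_0$, the quotient increases because $h^{(\lambda)}(s)$ is convex in $\lambda$. By upper semicontinuity, every limit point of $t_\lambda$ lies in $T(s)$, so the quotient tends to $d_-(s)$. By monotone convergence, the right derivative of $D(\lambda)=\rho_{h^{(\lambda)}}(G_0)$ at $\lambda_0$ is $-\epsilon_-$. Since $D$ is convex, $\lambda_0$ is a minimizer in \eqref{eq:lip} if and only if $\epsilon\ge\epsilon_-$.

\emph{Step 3: attainment.} If $\epsilon<\epsilon_-$, every minimizer $\lambda^*$ exceeds $\lambda_0$. Theorem~\ref{thm:general}(iv) with $\theta=\lambda_0/\lambda^*$ gives attainment.

Assume $\epsilon\ge\epsilon_-$. Let $\mathcal O$ be the set of $F\in\M_1$ with $\bar F(x)\in T(\bar G_0(x))$ a.e. By Theorem~\ref{thm:general}(iii), the supremum is attained if and only if $\epsilon$ belongs to
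\[
R=\{W_1(F,G_0):F\in\mathcal O\}.
\]
Since $W_1(F,G_0)=\int_\R|\bar F-\bar G_0|\dd x$, we have $R\subseteq[\epsilon_-,\epsilon_+]$. By \eqref{eq:lagr}, $\mathcal O$ consists of the $F\in\M_1$ at which $\rho_h(F)-\lambda_0W_1(F,G_0)$ reaches its upper bound $D(\lambda_0)$. By \eqref{eq:rep}, this functional is concave in $q_F$. So $\{q_F:F\in\mathcal O\}$ is convex, and $R$ is an interval.

A decreasing function $\tau:\R\to[0,1]$ with $\int_\R|\tau-\bar G_0|\dd x<\infty$ agrees a.e.\ with the survival function of an element of $\M_1$. Using $\tau_-$ gives $\epsilon_-\in R$. Using $\tau_+$ gives $\epsilon_+\in R$ if $\epsilon_+<\infty$. If $\epsilon_+=\infty$, define
\[
\tau_n=(\tau_+\vee\tau_-)\id_{(-\infty,-n)}+\tau_+\id_{[-n,n]}+(\tau_+\wedge\tau_-)\id_{(n,\infty)}.
\]
This function is decreasing, and $|\tau_n-e|\le|\tau_--e|$ outside $[-n,n]$. It therefore defines an element of $\mathcal O$. Its distance from $G_0$ is at least $\int_{-n}^nd_+(\bar G_0(x))\dd x$, which tends to $\infty$. In both cases, $R=[\epsilon_-,\epsilon_+]\cap\R$.
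\end{proof}

\subsection{Proofs for Section~\ref{sec:conv}}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
(i) We have $g_\epsilon\ge\widehat h$ because $g_\epsilon\in\G_h$. By \eqref{eq:contact} and the continuity of $h^*$ on $(0,1)$, the function $g_\epsilon-h^*$ is nonpositive on $Z$. It is convex on the closure of each component of $[0,1]\setminus Z$. Hence $g_\epsilon\le h^*$.

If $h\le f\le g_\epsilon$, then $g_\epsilon\in\G_f^p$, and \eqref{eq:major} gives $S_f(\epsilon)\le S_h(\epsilon)$. The reverse inequality holds because $\rho_h\le\rho_f$. Conversely, suppose that $S_f(\epsilon)=S_h(\epsilon)$. A minimizer in \eqref{eq:major} for $f$ lies in $\G_h^p$ and is then a minimizer for $h$. It equals $g_\epsilon$ by Theorem~\ref{thm:opt}(ii), so $f\le g_\epsilon$.

Let $\epsilon_1<\epsilon_2$ have multipliers $\lambda_1,\lambda_2$ and optimal majorants $g_1,g_2$. Adding the two optimality inequalities in \eqref{eq:level} gives $\lambda_1\ge\lambda_2$. Put $a_i=\lambda_i^{p'-1}$. As shown after \eqref{eq:chain}, $g_i$ is the unique minimizer on $\G_h^p$ of
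\[
\Psi_i(g)=a_i\rho_g(G_0)+\|g'\|_{p'}^{p'}/p'.
\]
The functions $g_1\wedge g_2$ and $g_1\vee g_2$ belong to $\G_h^p$. At almost every point, their derivatives are $g_1'$ and $g_2'$ in some order. By \eqref{eq:rep},
\[
\Psi_1(g_1\wedge g_2)+\Psi_2(g_1\vee g_2)-\Psi_1(g_1)-\Psi_2(g_2)=(a_2-a_1)\int_{(0,1)}(g_1-g_2)_+\dd\mu_{G_0}\le0.
\]
So $g_1\wedge g_2$ minimizes $\Psi_1$, which means that $g_1\le g_2$.

(ii) The concave function $\min\{\lambda_0t,\,h(1)+\lambda_0(1-t)\}$ dominates $h$ and agrees with it at both endpoints. Hence $h^*$ is $\lambda_0$-Lipschitz, $h^{(\lambda_0)}\le h^*$, and the constant $\lambda_0>0$ is the same for $h$ and $h^*$. Applying \eqref{eq:lip} to both functions gives
\begin{equation}\label{eq:two}
S_h(\epsilon)\le\lambda_0\epsilon+\rho_{h^{(\lambda_0)}}(G_0)\le\lambda_0\epsilon+\rho_{h^*}(G_0)=S_{h^*}(\epsilon).
\end{equation}
By Theorem~\ref{thm:opt}(iii), the first inequality is an equality if and only if $\epsilon\ge\epsilon_-$. By \eqref{eq:rep}, the second is an equality if and only if $h^{(\lambda_0)}=h^*$ holds $\mu_{G_0}$-a.e.

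For all $s$ and $t$, we have $\widehat h(t)\le h^*(t)\le h^*(s)+\lambda_0|t-s|$. Thus $h^{(\lambda_0)}(s)=h^*(s)$ if and only if some $t$ satisfies
\[
\widehat h(t)=h^*(t)=h^*(s)+\lambda_0|t-s|,
\]
and in that case these points $t$ form $T(s)$. If $\widehat h(s)=h^*(s)$, then $t=s$ qualifies and $d_-(s)=0$. This includes $s=0$ and $s=1$.

If $s\in(a,b)\in\I_h$, a qualifying $t$ lies outside $(a,b)$, and $h^*$ must have constant slope $\pm\lambda_0$ between $s$ and $t$. No such $t$ exists if $(a,b)\in\I_h^0$. The nearest one is $b$ if $(a,b)\in\I_h^+$, and it is $a$ if $(a,b)\in\I_h^-$.

The second inequality in \eqref{eq:two} is therefore an equality exactly when $\mu_{G_0}$ vanishes on each interval of $\I_h^0$, that is, when $q_0$ is constant on each of them. In that case,
\[
\epsilon_-=\sum_{(a,b)\in\I_h^+}\int_{(a,b)}(b-s)\,\mu_{G_0}(\mathrm ds)+\sum_{(a,b)\in\I_h^-}\int_{(a,b)}(s-a)\,\mu_{G_0}(\mathrm ds)=\epsilon_c
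\]
by Tonelli's theorem. This proves (ii).
\end{proof}

\end{document}
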